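# With Unknown Row-Stochastic Weights, Six or More Asynchronous Social Agents Can Optimize Deterministically in the Plane but Not on the Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $m$ agents has to minimize a sum of private convex functions on $\Re^n$. An agent sees only a weighted average of the current opinions, and its own opinion must converge to a common minimizer. The weights are row-stochastic and unknown, may depend on time and state, and have no positive lower bound. It is shown that for $n=1$ and $m\ge6$, without a common clock, no deterministic algorithm solves this problem. This holds even for quadratic costs, labeled agents with unlimited memory, and networks in which every link carries infinite total weight. For quadratic costs with minimizers in $[0,1]$, accuracy $\epsilon<1/(2m)$ is attainable but takes $\Omega(2^{m/2}/(m\epsilon))$ rounds. For $n\ge2$, in contrast, one algorithm solves every finite-valued convex problem that has a minimizer, provided that the links occurring infinitely often form a strongly connected graph. For $n=1$, the same is possible with a common clock and infinite flow across every cut. Both algorithms use labels, knowledge of $m$, a common starting point, and exact arithmetic.**

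***Index Terms*—Distributed optimization, state-dependent networks, total asynchrony, row-stochastic weights, impossibility.**

## I. Introduction

Classical algorithms for distributed optimization over time-varying networks assume B-connectivity and weights whose columns sum to one [1], [2]. Social networks need not offer either property. An agent feels an aggregate of the opinions around it, through weights that it neither knows nor chooses. In the models of [3], [4], these weights depend on the opinions, and only their rows sum to one.

Following [5], Alaviani and Elia [6] ask whether social agents can optimize. They seek a *totally asynchronous* algorithm, which needs only that links recur, and they allow weights without a positive lower bound. For doubly stochastic weights and strongly convex costs, they propose a diminishing step size method. Relaxing these two hypotheses is posed as an open problem in [7], and both papers leave the rate open. However, the convergence theorem of [6] is false as stated (see Example 1). This raises the question of whether *any* algorithm can succeed with the information that social agents have.

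The closest positive results need more structure. Wu and Lu [8] allow links that merely recur, but require undirected links, weights bounded away from zero, and strongly convex costs. Liang, Song, and Yuan [9] allow time-varying row-stochastic weights. They require B-connectivity, a lower bound on the weights, and auxiliary messages of length $m$.

The closest negative results restrict the algorithm. They concern linear averaging [10], a class of memoryless laws [11], or anonymous agents [12]. Communication through opinions alone is studied in [13] for binary opinions and random sampling.

**Contribution:** For deterministic algorithms, we show that the answer depends on the dimension.

1. On the line, six or more agents without a common clock cannot minimize a sum of quadratics, even if every link carries infinite total weight (Theorem 1). No regularity or memory bound is imposed on the algorithm.
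2. Approximating that minimizer takes a number of rounds exponential in both $m$ and the number of correct digits, once the accuracy is below $1/(2m)$ (Theorem 2).
3. In dimension at least two, a strongly connected graph of recurring links suffices for all finite-valued convex costs with a minimizer. For smooth strongly convex costs with known constants, a linear rate in the number of connectivity intervals is attained. On the line, a common clock and infinite flow suffice (Theorem 3).

As in [9], the agents in Theorem 3 know $m$ and their own labels. They also start at a common point and compute exactly.

Section II collects preliminaries, and Section III describes the model. Section IV contains the theorems and proofs. Examples and conclusions follow in Sections V and VI.

*Notations:* $\Re$ and $\mathbb Q$ are the real and rational numbers, $\|\cdot\|$ is the Euclidean norm, and $\partial f$ is the subdifferential. For $\theta\in\Re^m$, $\bar\theta$ is the mean of its entries.

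## II. Preliminaries

*Lemma 1:* A point in the relative interior of the convex hull of finitely many points is a convex combination of them with all weights positive.

Indeed, such a point is a convex combination of the barycenter, with a positive coefficient, and another point of the hull.

*Lemma 2 [14]:* Let nonnegative sequences satisfy $D_{k+1}\le(1+a_k)D_k-b_k+c_k$, where $\sum a_k$ and $\sum c_k$ are finite. Then $D_k$ converges and $\sum b_k<\infty$.

*Lemma 3 [15]:* If $\phi$ is $\rho$-strongly convex and $\nabla\phi$ is $K$-Lipschitz, then $x\mapsto x-\nabla\phi(x)/K$ is $(1-\rho/K)$-Lipschitz.

## III. Problem Formulation

Each agent $i\in\mathcal V=\{1,\dots,m\}$, $m\ge2$, has a private convex cost $f_i:\Re^n\to\Re$. We call $(f_1,\dots,f_m)$ a *profile* and always assume that

$$\min_{x\in\Re^n}\ \sum_{i=1}^m f_i(x)\tag{1}$$

has a solution.

A *network* specifies, at each step $t=0,1,\dots$, a set of active agents and a row-stochastic matrix $\mathcal W_t$. The rows of inactive agents are those of the identity. Agent $i$ holds an opinion $x_{i,t}\in\Re^n$ and, when active, observes

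$$y_{i,t}=\sum_{j=1}^m\mathcal W_{ij,t}\,x_{j,t}.\tag{2}$$

Its *history* $h_{i,t}$ is the list of its observations before step $t$, without time stamps. The weights may depend on the states in any way. All assumptions below refer to the sequence that is realized.

*Definition 1:* An *algorithm* is a family of arbitrary maps $\Phi_i$ that determine the opinions by

$$x_{i,t}=\Phi_i(f_i,h_{i,t}).\tag{3}$$

It *solves* (1) on a network if all opinions converge to the same solution.

The maps may depend on $m$, and they also set the initial opinions. A network has a *common clock* if every agent is active at every step, possibly without neighbors. Each agent then knows $t$. The algorithm of [6], from any fixed initial state, has the form (3) with a common clock.

Divide time into shortest consecutive intervals, called *epochs*, in each of which the links of positive weight form a strongly connected graph.

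*Assumption 1:* There are infinitely many epochs.

*Assumption 2 (infinite flow, cf. [16]):* For every nonempty proper $S\subset\mathcal V$,
$$\sum_t\ \sum_{i\in S,\,j\notin S}\mathcal W_{ij,t}=\infty.$$

Assumption 2 implies Assumption 1. The negative results use a smaller class of networks.

*Definition 2:* A network is *complete* if exactly one agent is active at each step, that agent has self-weight zero, and $\sum_t\mathcal W_{ij,t}=\infty$ for all $i\ne j$. Its *rounds* are the shortest consecutive intervals in each of which every link accumulates weight at least one.

## IV. Main Results

*Theorem 1:* Let $n=1$ and $m\ge6$. Fix an algorithm, five agents, and the costs of these five agents. Let $Z$ be the set of numbers $z$ such that, for some choice of the remaining costs, all opinions converge to $z$ on every complete network. Then $Z$ is countable.

In particular, let

$$f_i(x)=\tfrac12(x-\theta_i)^2,\qquad\theta_i\in[0,1],\tag{4}$$

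and fix $\theta_1,\dots,\theta_{m-1}$. For all but countably many $\theta_m$, the algorithm fails to solve (1) on some complete network.

Call an algorithm *$(\epsilon,N)$-accurate* if, for all costs (4) and every complete network, all opinions stay within $\epsilon$ of $\bar\theta$ from the end of round $N$ onward.

*Theorem 2:* Let $n=1$, $m\ge6$, and $0<\epsilon<1/(2m)$. Every $(\epsilon,N)$-accurate algorithm satisfies

$$5N+1\ \ge\ \frac{2^{(m-6)/2}}{2m\epsilon}.\tag{5}$$

An $(\epsilon,N)$-accurate algorithm exists with $N=m\lceil1/\epsilon\rceil^m$.

*Theorem 3:* For every $m\ge2$, there are algorithms, with all initial opinions equal to zero, having the following properties.

(a) For $n\ge2$, one algorithm solves (1) for every profile on every network satisfying Assumption 1.

(b) For $n\ge2$ and given $0<\rho\le K$, one algorithm has the following rate whenever each $f_i$ is $\rho$-strongly convex with $K$-Lipschitz gradient. After $N$ epochs, all opinions stay within $C\lambda^N$ of the solution, where $C$ and $\lambda<1$ depend on the profile, $\rho$, and $K$, but not on the network. For $f_i(x)=\frac12\|x-\theta_i\|^2$ with $\theta_i\in[0,1]^2$ and $\rho=K=1$, accuracy $\epsilon\le1/2$ takes $O(m^3\log(1/\epsilon))$ epochs.

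(c) For $n=1$, one algorithm solves (1) for every profile on every network that has a common clock and satisfies Assumption 2.

Since complete networks satisfy Assumption 2, we obtain a dichotomy.

*Corollary 1:* Let $m\ge6$. An algorithm that solves (1) for all profiles on all networks satisfying Assumption 2 exists if and only if $n\ge2$. If the networks have a common clock, one exists for every $n$.

**Novelty:** Theorem 1 is proved by confining five agents to an echo chamber. As long as they disagree, the weights among them can cancel the influence of outsiders exactly, although every outside link stays active. An algorithm can defeat this only by making their opinions coincide. The main step, Lemma 5, shows that on the line the network can break each emerging tie or else keep an agent at the tied value forever.

The use of indistinguishable fair executions goes back to [17], and the counting argument for (5) is of the kind used in [18]. Encoding bits in motion, used for Theorem 3, appears in [19], [20] for robots that see one another's individual positions. Here the agents see only the unknown mixture (2).

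*Remark 1:* Theorem 1 also prevents one agent from bringing all opinions to an arbitrary real number of its choice. Theorems 1 and 2 remain true for any fixed self-weight below one, with link weights measured relative to the remaining mass, because an agent can simulate that weight itself. The networks constructed in the proofs are not doubly stochastic, and no positive lower bound on their weights is claimed.

### A. The Echo Chamber

In Sections IV-A and IV-B, $n=1$. A *run* is a finite sequence of steps, each with one active agent of self-weight zero.

Let $H_i$ be the convex hull of the opinions of the agents other than $i$. Any $y\in H_i$ can be *shown* to $i$ as its next observation, and $H_i$ does not change while only $i$ is active. If $y$ is in the relative interior of $H_i$, then by Lemma 1, showing $y$ sufficiently many times puts weight at least one on every link into $i$. We call this *serving* $i$ with $y$. Serving every agent infinitely often produces a complete network.

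Fix five agents, the *chamber*, together with their costs. The other agents are *outsiders*. Fix a set $Y$ with $\mathbb Q\subseteq Y\subseteq\Re$ such that a chamber agent whose observations all lie in $Y$ has its opinion in $Y$. All observations in this subsection are taken in $Y$.

We use the following terms.

- The chamber is *diverse* if no value is held by four of its members.
- For an interval $J$, an agent is *$J$-immobile* if no further finite sequence of observations in $J\cap Y$ changes its opinion.
- For $J=[p,q]$, an agent is *$J$-raisable* if some such sequence, possibly empty, leaves its opinion above $q$.
- A profile is *trapped at $q$* if, on some complete network, some agent holds $q$ at all large steps.

*Lemma 4:* Suppose that, after a run, two chamber agents hold $q$ and are $J$-immobile. Suppose also that either

(i) $q$ is an interior point of $J$, or

(ii) $J=[p,q]$ with $p<q$, and no agent is $J$-raisable.

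Then the profile is trapped at $q$.

*Proof:* We serve all agents cyclically with observations in $J\cap Y$. As long as we do so, the two immobile agents stay at $q$, so $q\in H_i$ for every $i$. In case (ii), we also have $H_i\subseteq(-\infty,q]$.

If $H_i=\{q\}$, serve $i$ with $q\in Y$. Otherwise, in both cases, the interiors of $H_i$ and $J$ intersect, and we serve $i$ with a rational point of the intersection. Hence the process continues forever. ∎

A *coherent family* is a finite set $\mathcal F$ of profiles with the fixed chamber costs, together with one run for each, such that the final history of agent $i$ depends only on $i$ and $f_i$. A *product set* is a set of profiles defined by a separate restriction on each $f_i$.

*Lemma 5:* Suppose that exactly three chamber agents hold $q$ in a coherent family $\mathcal F$. Then there is a product set $P$ such that:

(i) every profile in $\mathcal F\cap P$ is trapped at $q$;

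(ii) the runs of $\mathcal F\setminus P$ extend to a coherent family in which exactly two of those three agents, and no other chamber agent, hold $q$.

*Proof:* Let $T$ be the three agents, and let $i_1,i_2$ be the other two chamber agents.

*Step 1: Placing agents on both sides of $q$.* If $i_1$ and $i_2$ are on opposite sides of $q$, set $P=\emptyset$ and go to Step 2. Otherwise, by reflection, assume that both are below $q$. Let $p$ be the larger of their opinions, and let $J=[p,q]$.

Any sequence in $J$ can be shown to any one agent, in every profile. Indeed, the other agents include a member of $T$ and one of $i_1,i_2$.

If a member of $T$ is not $J$-immobile, move it off $q$ by the same sequence in all profiles. The lemma then holds with $P=\emptyset$. So assume that all members of $T$ are $J$-immobile.

If $i_1$ or $i_2$ is $J$-raisable, raise one of them above $q$ by the same sequence in all profiles. Set $P=\emptyset$ and go to Step 2.

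Otherwise, no chamber agent is $J$-raisable. By coherence, whether outsider $i$ is $J$-raisable depends only on $(i,f_i)$. The profiles in $\mathcal F$ with no raisable outsider therefore have the form $\mathcal F\cap P$ for a product set $P$. They are trapped at $q$ by Lemma 4(ii).

In every other profile, raise all raisable outsiders above $q$, using one fixed sequence for each pair $(i,f_i)$. The chamber stays inactive, so all these sequences can be shown. Coherence is preserved.

*Step 2: Breaking the tie.* If $\mathcal F\setminus P$ is empty, we are done. Otherwise, each of its profiles has an agent above $q$ and an agent below $q$. Since $\mathcal F$ is finite, some open interval $J'\ni q$ can be shown to any member of $T$ in all these profiles.

If a member of $T$ is not $J'$-immobile, move it off $q$ by the same sequence in all of them. This gives (ii). If all members of $T$ are $J'$-immobile, then Lemma 4(i) shows that these profiles are also trapped at $q$. In that case, replace $P$ by the set of all profiles. ∎

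*Lemma 6:* Let a coherent family have a diverse chamber. Using Lemma 5 at most five times, and discarding $\mathcal F\cap P$ each time, one can extend the remaining runs so that every agent is served, the family is coherent, and the chamber is diverse. Every discarded profile is trapped at a point of $Y$.

*Proof:* Take the chamber agents in turn, and let $i$ be the current one. If three of the other four hold the same value $q$, then $q\in Y$, and by diversity exactly three chamber agents hold it. Apply Lemma 5, after which exactly two of the four hold $q$.

In either case, no value is now held by three of the four. Choose a rational interior point of their convex hull. It is interior to $H_i$ in every remaining profile. Serve $i$ with it, using a number of repetitions large enough for all these profiles. The family stays coherent, and the chamber is diverse wherever $i$ has moved.

Finally, serve each outsider in the same way with a rational interior point of the convex hull of the chamber. ∎

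*Proof of Theorem 1:* Take the five given agents as the chamber. The proof has three steps.

*Step 1: $Y$ can be chosen countable.* Let $Y_0=\mathbb Q$. Obtain $Y_{k+1}$ by adding to $Y_k$ the opinions of the chamber agents after all finite histories with entries in $Y_k$. Then $Y=\bigcup_kY_k$ is countable and has the required property.

*Step 2: For each $z\in Z\setminus Y$, some run makes the chamber diverse.* Choose a profile that witnesses $z\in Z$. Serve all agents cyclically with observations in $Y$. This is possible because $H_i$ either has a rational interior point or consists of a single chamber opinion.

Suppose that the chamber is never diverse. Then at every step some value is held by at least four of its five members. Only one agent moves per step, so this value never changes. It belongs to $Y$, and it equals $z$ because the network is complete. This is a contradiction.

*Step 3: Two limits cannot be told apart.* Suppose that $Z$ is uncountable. There are only countably many $m$-tuples of finite histories with entries in $Y$. Hence the runs of Step 2 for two distinct $z,z'\in Z\setminus Y$ end with the same histories. They form a coherent family with a diverse chamber.

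Apply Lemma 6 infinitely often. Neither profile is ever discarded, since their limits are not in $Y$. We obtain two complete networks on which each chamber agent has the same infinite sequence of observations. Its opinions then have the same limit, so $z=z'$, a contradiction.

The statement about (4) follows because $\theta_m\mapsto\bar\theta$ is injective. ∎

### B. The Cost of Approximation

The next lemma is proved in Appendix A.

*Lemma 7:* Let $m\ge6$ and $\epsilon<1/2$. For every $(\epsilon,N)$-accurate algorithm, there are five agents, costs of the form (4) for them, and a run after which they form a diverse chamber. In this run, no outsider is active or is given positive weight.

*Proof of Theorem 2:*

*Step 1: A partition of the profiles.* Take the chamber of Lemma 7, and let $Y=\Re$. Put $M=\lceil1/(2m\epsilon)\rceil\ge2$. Let the parameter of one outsider range over $\{0,\frac1{M-1},\dots,1\}$, and those of the other $m-6$ outsiders over $\{0,1\}$. With the run of Lemma 7, these $M2^{m-6}$ profiles form a coherent family $\mathcal F$.

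Apply Lemma 6 $N$ times. List the discarded sets in order, followed by the set of profiles never discarded. This partitions $\mathcal F$ into at most $5N+1$ classes. Each class has the form

$$\mathcal F_l=P_l\setminus(\mathcal F_1\cup\dots\cup\mathcal F_{l-1}),\tag{6}$$

where $P_l\subseteq\mathcal F$ is a product set. For the last class, $P_l=\mathcal F$.

In a discarded class, all means $\bar\theta$ are within $\epsilon$ of the trapping value. In the last class, the runs contain $N$ rounds and extend to complete networks, so all means are within $\epsilon$ of the same chamber opinion. Thus the means in any class differ by at most $2\epsilon$. Since $1/(M-1)>2m\epsilon$, two profiles that differ in exactly one coordinate lie in different classes.

*Step 2: Counting the classes.* For $\theta\in\mathcal F_l$, let $\kappa(\theta)$ count those of the $m-6$ binary coordinates whose flip gives a profile in an earlier class. Each pair of profiles related by such a flip is counted once. So the average of $\kappa$ over $\mathcal F$ is $(m-6)/2$.

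If $P_l$ allows both values of a binary coordinate, flipping that coordinate of $\theta$ gives a profile in $P_l\setminus\mathcal F_l$. By (6), this profile lies in an earlier class. Hence there are at most $\kappa(\theta)$ such coordinates. Moreover, $\mathcal F_l$ has at most one profile for each setting of the binary coordinates. Therefore $|\mathcal F_l|\le2^{\kappa(\theta)}$.

The number of nonempty classes is the sum, over all $\theta$, of the reciprocal size of the class of $\theta$. By Jensen's inequality,

$$5N+1\ \ge\ \sum_{\theta\in\mathcal F}2^{-\kappa(\theta)}\ \ge\ M2^{m-6}\,2^{-(m-6)/2}.$$

This proves (5).

*Step 3: The upper bound.* Divide $[0,1]$ into $\lceil1/\epsilon\rceil$ equal cells. Each agent rounds $\theta_i$ to the center of a cell containing it. List all vectors of centers as $a^1,a^2,\dots$ in order of nondecreasing mean, and choose $p_1<p_2<\cdots$ with $|p_\ell-\bar a^\ell|\le\epsilon/2$.

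All agents start at $p_1$. An active agent $i$ at $p_\ell$ moves to $p_{\ell+1}$ if its center differs from $a^\ell_i$ or if it observes a value above $p_\ell$.

Let $\ell^*$ be the index of the true vector of centers. No agent can be the first to pass $p_{\ell^*}$. Suppose that the smallest index at the start of an epoch is $\ell<\ell^*$. If all agents have this index, one of them disagrees with $a^\ell$ and moves during the epoch. Otherwise, unless one of the rearmost agents has already moved, one of them gives positive weight to an agent ahead and moves.

So the smallest index grows at least once every $m$ epochs until it equals $\ell^*$. Finally, $|p_{\ell^*}-\bar\theta|\le\epsilon$, and $N$ rounds contain at least $N$ epochs. ∎

### C. The Algorithms

A *script* assigns to every finite bit string a speaker in $\mathcal V$, a target in $\Re^n$, and a positive scale, independently of the costs. The speaker computes the next bit from the string and its own cost. For a given profile, let $v_b$ and $e_b$ be the target and scale when bit $b=0,1,\dots$ is about to be spoken. The following lemma is proved in Appendix B.

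*Lemma 8:* There are scripts with $e_b\ge2^{-b}$ having the following properties.

(i) For every profile, $e_b\to0$ and $v_b$ converges to a solution of (1).

(ii) For the costs of Theorem 3(b), with solution $x^*$, the quantity $\|v_b-x^*\|+e_b$ decays geometrically. For the planar quadratics there, it is at most $\epsilon$ after $O(m\log(1/\epsilon))$ bits.

*Proof of Theorem 3(a), (b):* The agents walk along one polygonal path, whose turns spell the bits of the script.

*Step 1: The path.* For each unit vector $u$, fix a unit vector $u^\perp$ orthogonal to it. This is where $n\ge2$ is used. Segment $j$ runs from $c_j$ to $c_{j+1}$ and has unit direction $u_j$. Let $c_0=0$, and fix any unit vector $u_{-1}$. Bit $b$ produces three segments:

$$\begin{aligned}
c_{3b+1}&=c_{3b}\pm e_b\,u_{3b-1}^\perp,\\
c_{3b+2}&=c_{3b+1}\pm e_b\,u_{3b}^\perp,\\
c_{3b+3}&=c_{3b+2}+\Delta_b,\qquad\Delta_b:=v_b-c_{3b+1}.
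\end{aligned}\tag{7}$$

The first sign is given by the bit. The second is $+$ if and only if $\langle u_{3b}^\perp,\Delta_b\rangle\ge0$. If $\Delta_b=0$, use $e_bu_{3b+1}$ in its place in the third line. Then

$$\langle u_{j-1},u_j\rangle\ge0,\quad\text{with equality when }3\mid j.\tag{8}$$

Also $\|c_{3b+3}-v_b\|\le2e_b$. Hence, for $b\ge1$, the three segments of bit $b$ lie within $2e_{b-1}+2e_b$ of the segment joining $v_{b-1}$ to $v_b$.

*Step 2: The update rule.* Divide each segment into $m$ equal *moves*. Each agent *owns* one move of each segment, in cyclic order starting with the speaker of the corresponding bit. An agent remembers how many moves it has made and the bits encountered so far.

Suppose that an active agent's next move is on segment $j$, and put $d=y_{i,t}-x_{i,t}$.

- If it owns this move, it makes it.
- Otherwise, if $3\mid j$ and this is the first move of the segment, it computes $d'=d-\langle d,u_{j-1}\rangle u_{j-1}$. It moves if and only if $d'\ne0$, and it reads the bit from $u_j=d'/\|d'\|$.
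- In all other cases it already knows $u_j$, and it moves if and only if $\langle d,u_j\rangle>0$.

*Step 3: Correctness.* We show by induction on $t$ that all agents are on the true path, that their recorded bits are correct, and that every move made by anyone has been made by its owner. "Ahead" and "behind" refer to the number of moves made.

Consider an agent $i$ whose next move is on segment $j$. If $j\ge1$, it has completed segment $j-1$, so every agent has made a move on that segment. Nobody has passed the next move that $i$ owns. Thus all agents are on segments $j-1$, $j$, or $j+1$, and nobody is beyond segment $j$ if $i$ has made no move on it.

The displacement from $i$ to an agent that is not ahead is $-\alpha u_j-\beta u_{j-1}$ with $\alpha,\beta\ge0$. The displacement to an agent ahead is $\alpha u_j+\beta u_{j+1}$ with $\alpha>0$ and $\beta\ge0$. By (8), the inner product with $u_j$ is nonpositive in the first case and positive in the second.

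When the second rule applies, the first kind of displacement is a multiple of $u_{j-1}$. The second kind is a positive multiple of $u_j$, which is orthogonal to $u_{j-1}$.

It follows that a non-owner moves only if somebody is ahead, and that it reads bits correctly. This completes the induction. It also follows that an agent with nobody behind it moves whenever it gives positive weight to an agent ahead.

*Step 4: Progress.* Let $S$ be the set of rearmost agents at the start of an epoch, and suppose that none of them moves during it. If $S=\mathcal V$, the owner of the next move is active during the epoch and moves. If $S\ne\mathcal V$, some member of $S$ gives positive weight to an agent outside $S$ and moves, by Step 3. Both cases are contradictions.

Hence the smallest number of moves grows at least once every $m$ epochs. All agents have therefore passed the first $b$ bits after $3m^2b$ epochs. Step 1 and Lemma 8 give (a) and (b). ∎

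*Proof of Theorem 3(c):* A vanishing length scale, known through the clock, replaces the second dimension.

*Step 1: The path.* Put $c_0=0$ and $c_{2b+1}=c_{2b}\pm e_b$, with the sign given by bit $b$. Put $c_{2b+2}=v_b$ if $|v_b-c_{2b+1}|\ge e_b$, and $c_{2b+2}=c_{2b+1}+e_b$ otherwise. Then $|c_{j+1}-c_j|\ge2^{-j}$, and $c_j$ converges to a solution by Lemma 8(i).

Let $\sigma_0=1$, $\sigma_j=\operatorname{sign}(c_j-c_{j-1})$, and $\gamma_t=4^{-t-1}$. Each agent moves through the states $(j,s)$, $0\le s\le2m$, in lexicographic order from $(0,0)$. We call $j$ its *level*. Its opinion at step $t$ is

$$c_j+\sigma_j\gamma_t\,\frac{s}{2m}.$$

For $s<2m$, the move out of $(j,s)$ is owned by agent $1+(s\bmod m)$. The move out of $(j,2m)$ is owned by the speaker of bit $\lfloor j/2\rfloor$.

An owner moves at once. With $d=y_{i,t}-x_{i,t}$, a non-owner moves if and only if

$$\big(s<2m\ \text{ and }\ \sigma_jd>0\big)\quad\text{or}\quad\big(s\ge m\ \text{ and }\ |d|>\gamma_t\big).\tag{9}$$

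On leaving $(j,2m)$, a non-owner reads $\sigma_{j+1}=\operatorname{sign}d$.

*Step 2: Correctness.* We use the same induction hypothesis as before. Each agent owns a move with $s<m$ and a move with $m\le s<2m$ on every level. So levels differ by at most one. If some agent is in a state $(j,s)$ with $s\ge m$, nobody is on level $j-1$. If some agent is on level $j+1$, every agent on level $j$ has $s>m$.

At step $t$ all levels are at most $t$, so two occupied levels $j$ and $j+1$ satisfy $|c_{j+1}-c_j|\ge4\gamma_t$. An opinion on level $j+1$ minus an opinion on level $j$ therefore has sign $\sigma_{j+1}$ and absolute value at least $|c_{j+1}-c_j|/2$.

Consider agent $i$ in state $(j,s)$. If nobody is ahead of it, then $\sigma_jd\le0$. If $s\ge m$, the agents on level $j$ contribute at most $\gamma_t$ to $|d|$, and all others contribute with sign $\sigma_{j+1}$. So $|d|>\gamma_t$ implies that level $j+1$ is occupied and that $\operatorname{sign}d=\sigma_{j+1}$. This completes the induction.

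*Step 3: Progress.* Suppose that the states are eventually constant. They cannot all be equal, since the owner of the next move would make it. If they differ but lie on one level $j$, a rearmost agent eventually gives positive weight to an agent ahead, sees $\sigma_jd>0$, and moves.

If levels $j$ and $j+1$ are both occupied, Assumption 2 gives an agent $i$ on level $j$ and an agent $l$ on level $j+1$ with $\sum_t\mathcal W_{il,t}=\infty$. Agent $i$ has $s>m$, and its observations satisfy

$$\sigma_{j+1}d\ \ge\ \tfrac12\,\mathcal W_{il,t}\,|c_{j+1}-c_j|-\gamma_t.$$

Since $\sum_t\gamma_t<\infty$, the right side exceeds $\gamma_t$ infinitely often. Then $i$ moves by (9).

Every case is a contradiction. So all levels tend to infinity, and all opinions converge to $\lim_jc_j$. ∎

*Remark 2:* Theorem 3 covers the networks of [6], where there is a common clock and $\mathcal W_t=\mathcal W(x_t,\mathcal G_t)$. There the weights are continuous in $x$, and the graphs occurring infinitely often have a strongly connected union at every $x$.

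Indeed, if either algorithm made only finitely many moves, $x_t$ would converge. By continuity, Assumption 2 would then hold, and this forces further moves. So the moves never stop, and the opinions converge to a solution. With labels, knowledge of $m$, and a common start, the problem of [6] is thus solvable in every dimension without double stochasticity or strong convexity.

*Remark 3:* Without a common clock, exactness cannot be dispensed with when $m\ge n+3$. Suppose that the $k$th opinion of each agent, including the initial one, may be displaced by an error of norm at most $\epsilon_k$, for any prescribed $\epsilon_k>0$.

Take two profiles with disjoint solution sets that agree on $n+2$ agents. Use the same errors in both to keep every $n+1$ of these agents affinely independent. Each of them can then be served with the barycenter of the other $n+1$, equally often in both profiles, while the remaining agents are served arbitrarily. The $n+2$ agents have the same opinions on the two resulting complete networks, so every algorithm fails on one of them.

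## V. Examples

*Example 1 (failure of diminishing step sizes):* The algorithm of [6] is

$$x_{i,t+1}=\alpha_t\big(x_{i,t}-\beta\nabla f_i(x_{i,t})\big)+(1-\alpha_t)\big((1-\eta)x_{i,t}+\eta y_{i,t}\big),$$

where $\alpha_t\to0$ and $\sum\alpha_t=\infty$. Take two agents with $f_1(x)=\frac12(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$, so that the solution is $0$.

While the graph is empty, $x_{1,t+1}-1=(1-\beta\alpha_t)(x_{1,t}-1)$, so $x_{1,t}$ eventually exceeds $1/2$. Whenever it does, use the complete graph with weights $1/2$ for one step. That graph occurs infinitely often, and Assumptions 1–4 of [6] hold. Yet $x_{1,t}>1/2$ infinitely often, contrary to [6, Theorem 1].

One gap is in Step 2 of that proof, which infers convergence from boundedness and $\|x_{t+1}-x_t\|\to0$.

*Example 2 (a warehouse):* In the task of [6, Example 1], robots must meet at the mean of the locations of their loads. Take $m=100$ robots without a common clock, on a complete network, and let $\epsilon=10^{-3}$.

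If the robots move on a line and the loads lie in $[0,1]$, no algorithm guarantees exact convergence. By (5), guaranteeing accuracy $\epsilon$ takes more than $10^{14}$ rounds.

If they move in the plane and the loads lie in $[0,1]^2$, each iteration of Appendix B uses at most $1800$ bits. Once all robots have passed the first bit of iteration $13$, their error is at most $(\sqrt2+4)2^{-13}<\epsilon$. At $3m^2$ epochs per bit, this takes fewer than $10^9$ rounds.

## VI. Conclusion

For six or more deterministic agents that see only unknown row-stochastic averages with infinite flow, exact convex optimization is possible if and only if the dimension is at least two or a common clock is available. On the line without a clock, even approximation to accuracy below $1/(2m)$ takes exponentially many rounds. The scalar problem is not settled here for $m\le5$, or for randomized algorithms whose future coins are hidden from the network. The gap between the bounds of Theorem 2 also remains open.

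## Appendix A

*Proof of Lemma 7:* Consider the profiles $\theta\in\{0,1\}^m$. Suppose that, in one of them, no value is initially held by $m-1$ agents. Then some five agents are already diverse, and the empty run suffices.

Otherwise, each of these profiles has a value $q$ initially held by at least $m-1$ agents. Changing one $\theta_i$ changes at most one initial opinion, so $q$ is the same for all of them. Choose a profile with $|\bar\theta-q|\ge1/2$. By accuracy, it is not trapped at $q$.

If an agent is initially off $q$, call it $o$. If there is none, some agent $o$ leaves $q$ after observing only $q$. Otherwise, serving everybody with $q$ would trap the profile. In both cases, all agents other than $o$ start at $q$.

Let $\xi_k$ be the opinion of $o$ after $k$ observations of $q$. One of the two closed half-lines with endpoint $q$, call it $L$, contains $\xi_k$ for infinitely many $k$ and contains some $\xi_{k_0}\ne q$. Let $J$ be the closed interval between $q$ and $\xi_{k_0}$.

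Suppose that all agents other than $o$ are initially $J$-immobile, with $Y=\Re$. Repeat the following forever. Serve $o$ with $q$, and keep showing it $q$ until its opinion is in $L$. Then serve each other agent $i$ with a point of $J$. This is possible because $H_i$ either equals $\{q\}$ or has an interior that meets $J$. The process traps the profile at $q$, a contradiction.

Hence some $o'\ne o$ is moved off $q$ by a sequence in $J$. Form the chamber from $o$, $o'$, and three other agents. Show $q$ to $o$ exactly $k_0$ times, and then show that sequence to $o'$. All these observations can be formed from chamber opinions alone. Exactly three chamber agents now hold $q$, so the chamber is diverse. ∎

## Appendix B

*Proof of Lemma 8:* We use a subgradient method with differential quantization, a standard device (see, e.g., [21]). Fix $r\in[1/2,1)$, and put $z_0=0$ and $\hat g_{i,-1}=0$.

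During iteration $k=0,1,\dots$, the target is $z_k$ and the scale is $r^k$. Agent $i$ selects $g_{i,k}\in\partial f_i(z_k)$ by a fixed rule and rounds $r^{-k}(g_{i,k}-\hat g_{i,k-1})$ to a nearest integer vector $\nu_{i,k}$. The agents speak in turn. Each integer is sent as a sign bit, followed by as many ones as its absolute value, followed by a zero. The bit string then determines

$$\hat g_{i,k}=\hat g_{i,k-1}+r^k\nu_{i,k},\qquad\hat g_k=\frac1m\sum_i\hat g_{i,k},\qquad z_{k+1}=z_k-\alpha_k\hat g_k.$$

Every iteration uses a finite positive number of bits. Hence $e_b\ge2^{-b}$ and $e_b\to0$. Each entry of $\hat g_{i,k}-g_{i,k}$ has absolute value at most $r^k/2$. So $\hat g_k$ is within $\eta_k=\sqrt n\,r^k/2$ of a subgradient of $\phi=\frac1m\sum_if_i$ at $z_k$.

(i) Take $r=1/2$ and $\alpha_k=1/\big((k+1)\max\{1,\|\hat g_k\|\}\big)$. For any solution $x^*$, put $D_k=\|z_k-x^*\|^2$. Using $\alpha_k\le1$ and $2\sqrt{D_k}\le1+D_k$, we get

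$$D_{k+1}\le(1+\eta_k)D_k-2\alpha_k\big(\phi(z_k)-\phi(x^*)\big)+\eta_k+(k+1)^{-2}.$$

By Lemma 2, $D_k$ converges and $\sum_k\alpha_k(\phi(z_k)-\phi(x^*))<\infty$. Thus $z_k$ is bounded. Subgradients of finite convex functions are bounded on bounded sets, so $\sum\alpha_k=\infty$. Hence some cluster point of $z_k$ is a solution. Taking it as $x^*$ gives $D_k\to0$.

(ii) Take $\alpha_k=1/K$ and $r=1-\rho/(2K)$. By Lemma 3,

$$\|z_{k+1}-x^*\|\le(1-\rho/K)\|z_k-x^*\|+\eta_k/K.$$

Induction gives $\|z_k-x^*\|\le Rr^k$, where $R=\max\{\|x^*\|,\sqrt n/\rho\}$. For $k\ge1$, each entry of $\nu_{i,k}$ then has absolute value at most

$$\tfrac12+r^{-k}\big(2KRr^{k-1}+\tfrac12r^{k-1}\big)\le4KR+2.$$

So each iteration $k\ge1$ uses at most $mn(4KR+4)$ bits, which gives geometric decay in $b$.

For the planar quadratics, $r=1/2$ and $R=\sqrt2$, and the entries of $\nu_{i,0}$ have absolute value at most one. Every iteration therefore uses at most $18m$ bits. ∎
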